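# Decision Trees without Conditioning: An Equivalence Theorem for All Plausibility-Feasibility-Utility Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Plausibility-Feasibility-Utility (PFU) framework of Pralet, Verfaillie, and Schiex, a query can be answered by variable elimination or by a decision tree. Their main theorem states that the two answers agree if the plausibility structure is *conditionable*, and they leave the other case open. In this article, we remove the hypothesis. (1) We define a decision tree whose labels are symbolic conditional probabilities and whose choices depend only on the lotteries on offer. We prove that it agrees with variable elimination in every PFU structure. (2) We show that one axiom on pairs of degrees is necessary and sufficient for the labels to be replaced by plausibility degrees which obey all subtraction-free identities of Bayesian calculus at once. This conclusion is stronger than the earlier one even for conditionable structures. (3) We characterize the structures whose threshold queries can be translated into a conditionable structure, and we exhibit a finite structure for which this is impossible.

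## 1. Introduction

The PFU framework (Pralet, Verfaillie, & Schiex, 2007, hereafter PVS) covers constraint networks, quantified boolean formulas, influence diagrams, and finite horizon Markov decision processes. Its algorithms compute an *operational answer*, which is a sequence of eliminations on a combination of local functions. Theorem 2 of PVS justifies this computation. It gives the result obtained by an agent who updates beliefs after each observation and solves the remaining subtree as a problem of its own.

Updating requires some form of division, and the theorem assumes axioms which provide one. Many structures violate them, including sets of probability distributions, probability-possibility pairs, and possibilities combined by the Łukasiewicz or nilpotent minimum t-norms. PVS (Section 6.4) ask for a decision-theoretic semantics in such cases.

Several lines of work bear on this question:

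- *algebraic decision models*: Weng (2006) axiomatizes expected utility over semirings. Wilson and Marinescu (2020) extend influence diagrams to partially ordered utilities, using division of uncertainty values;
- *abstract backward induction*: Huntley and Troffaes (2011) take conditional choice functions as given, and Brede and Botta (2021) treat observed states, so that neither has to construct posterior beliefs;
- *conditioning over semirings*: Hannula (2023) passes to fractions in positive cancellative semirings, and Vaccarino (2026, Proposition 7.6) characterizes the semirings in which each joint distribution has some conditional.

The last result determines where conditional distributions exist. We give a tree semantics where they do not exist, and a much more coherent choice of them for the structures in which the construction of PVS can be carried out.

#### Article Outline

Section 2 recalls the framework. Section 3 states the equivalence theorem for all structures (Theorem 2). Section 4 determines when symbolic labels can be replaced by plausibility degrees (Theorem 3). Section 5 determines how far the theorem of PVS can be carried by a change of structure (Theorem 4). Section 6 discusses gains and costs. Notations are listed in Appendix A, and proofs are given in Appendix B.

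## 2. Background Notations and Definitions

The following definitions are those of PVS, in condensed form.

**Definition 1.** A *PFU structure* consists of:

- a *plausibility structure*, that is, a commutative semiring $(E_p,\oplus_p,\otimes_p)$ with $0_p\ne1_p$, equipped with a partial order for which $0_p$ is least and both operators are monotonic;
- a totally ordered semimodule $(E_u,\oplus_u,\otimes_{pu})$ over $E_p$, in which $\oplus_u$ and all maps $u\mapsto p\otimes_{pu}u$ are monotonic;
- a commutative monoid operator $\otimes_u$ on $E_u$.

A *distribution* is a finite family of degrees with sum $1_p$. Following Vaccarino (2026), we call $p$ *admissible* if $p\oplus_pq=1_p$ for some $q$.

**Definition 2.** A plausibility structure is *conditionable* if:

- for $p_1\preceq_pp_2\ne0_p$, the equation $p_1=p\otimes_pp_2$ has a greatest solution, and this solution is at most $1_p$;
- for $p_1\prec_pp_2$, each of the equations $p_1=p\otimes_pp_2$ and $p_2=p\oplus_pp_1$ has exactly one solution.

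**Definition 3.** A *PFU network* has finitely many decision and environment variables, with finite nonempty domains. They are partitioned into *components*, each containing variables of one type, and the components are the vertices of a DAG. Let $pa(c)$ be the set of variables in the parents of $c$.

- For each environment component $c$ and each $b\in dom(pa(c))$, the local plausibility functions of $c$ combine into a distribution $\varphi_{c,b}$ over $dom(c)$.
- Each decision component $c$ has boolean feasibility functions on $c\cup pa(c)$. They can be jointly satisfied for every assignment of $pa(c)$.
- Local utility functions take values in $E_u$.

For a complete assignment $A$, we write $P(A)$, $F(A)$, and $U(A)$ for the combinations, by $\otimes_p$, $\wedge$, and $\otimes_u$, of all functions of each kind.

**Definition 4.** A *query* $Q$ adds a sequence $(op_1,S_1)\cdots(op_k,S_k)$ in which the $S_i$ are disjoint sets of variables. Either $S_i$ contains environment variables and $op_i=\oplus_u$, or it contains decision variables and $op_i$ is max or min. The remaining variables must be decision variables; they are called *free* and form the set $S_0$. The *causality condition* must hold: if $x$ and $y$ have different types and the component of $x$ is an ancestor of that of $y$, then the set containing $x$ precedes the set containing $y$.

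A *history* $h$ is an assignment of $S_0\cup\dots\cup S_i$, and is a *root* if $i=0$. If $i<k$, a *move* at $h$ is an assignment $s$ of $S_{i+1}$, and $h$ is a *decision history* or a *chance history* according to the type of $S_{i+1}$. A history is *feasible* if it has a complete extension satisfying $F$. A move $s$ is feasible if $h.s$ is.

**Definition 5.** For complete $A$, let $Qo(A)=P(A)\otimes_{pu}U(A)$ if $F(A)$ holds. Otherwise let $Qo(A)=\Diamond$, a special value which all elimination operators ignore. For other histories, let $Qo(h)$ be the result of applying $op_{i+1}$ to the values $Qo(h.s)$. The restriction of $Qo$ to roots is *Op-Ans*$(Q)$. A move $s$ at a feasible decision history $h$ is *operationally optimal* if $Qo(h.s)=Qo(h)$.

**Example.** Take $E_p=E_u=[0,1]$ and $\oplus_p=\oplus_u=\max$. Let all combinations be the nilpotent minimum, equal to $\min(p,q)$ if $p+q>1$ and to $0$ otherwise. A machine is faulty or sound, with degrees $(0.3,1)$. An alarm rings or stays silent, with degrees $(1,0)$ if the machine is faulty and $(0.5,1)$ if it is sound. Independently, the weather is stormy or calm, with degrees $(0.4,1)$. An operator observes the weather and the alarm. She then either replaces the machine (utility $1$ if it is faulty, $0$ otherwise) or inspects it (utility $0.6$).

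When the alarm rings in calm weather, the joint degrees of "faulty" and "sound" are $0.3$ and $0.5$. No $p$ satisfies $0.5\otimes_pp=0.3$. Hence no conditional distribution is available to label the tree.

## 3. A Decision Tree for Every Structure

### 3.1 States and Symbolic Probabilities

We use the response-function representation of a network (Balke & Pearl, 1994) and treat its parameters as indeterminates (Darwiche, 2003; Leonelli, Riccomagno, & Smith, 2016).

A *row* is a pair $r=(c,b)$, where $c$ is an environment component and $b\in dom(pa(c))$. A *state* $\omega$ selects a value $\omega_r\in dom(c)$ for every row. Let $\Omega$ be the set of states. We introduce an indeterminate $t_{r,a}$ for each table entry $\varphi_r(a)$, and let $ev:\mathbb N[t]\to E_p$ be the semiring homomorphism with $ev(t_{r,a})=\varphi_r(a)$. For an event $W\subseteq\Omega$, put

$$Z(W)=\sum_{\omega\in W}\prod_r t_{r,\omega_r},\qquad Pl(W)=ev(Z(W)).$$

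A state $\omega$ and an assignment $d$ of all decision variables determine a complete assignment $A(\omega,d)$. In topological order, each environment component takes the value that $\omega$ selects for the values of its parents. For a history $h$, choose any $d$ compatible with $h$, and let $W_h$ be the set of states for which $A(\omega,d)$ extends $h$.

**Proposition 1.**

1. *$W_h$ is nonempty and independent of $d$. It equals $\Omega$ at a root, is unchanged by a decision move, and is partitioned by the events $W_{h.s}$ at a chance history. For complete $A$, $Pl(W_A)=P(A)$.*
2. *At a feasible decision history, some move is feasible. At a feasible chance history, every move is feasible.*

The *symbolic tree* of $Q$ has the feasible histories as nodes and the utilities $U(A)$ at its leaves. Its chance arcs carry the rational functions

$$Pr(s\mid h)=Z(W_{h.s})/Z(W_h).$$

Substituting positive probability tables for the indeterminates gives the usual conditional probabilities. In $E_p$, however, these fractions may have no value.

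### 3.2 Comparing Symbolic Lotteries

An *act* on a nonempty event $W$ is a map $f:W\to E_u$. Its *symbolic lottery* $L(W,f)$ gives each utility $u$ the weight $Z(f^{-1}(u))/Z(W)$. Its contribution to the prior expected utility is

$$EU(W,f)=\mathop{\oplus_u}_{\omega\in W}\ Pl(\{\omega\})\otimes_{pu}f(\omega).$$

**Definition 6.** A *menu* is a list $(L_1,\dots,L_n)$ such that $L_j=L(W,f_j)$ for some acts $f_j$ on a common event $W$. Any such $(W,f_1,\dots,f_n)$ is a *realization* of the menu. Within a menu, $L_j$ is *at least as good as* $L_i$ if $EU(W,f_i)\preceq_uEU(W,f_j)$ in every realization.

This is conditional preference in the manner of Savage (1954), required to hold however the menu was reached. By construction it does not depend on the past. It could conceivably leave lotteries incomparable, since different realizations might disagree. The next theorem shows that this never happens.

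**Theorem 1.** *(Lowest terms) Consider a menu in any PFU structure. The least common denominator $D\in\mathbb Q[t]$ of all weights $L_j(u)$ can be scaled so that $D$ and all $D\,L_j(u)$ have coefficients in $\{0,1\}$. Define*

$$score(L_j)=\mathop{\oplus_u}_{u}\ ev\big(D\,L_j(u)\big)\otimes_{pu}u .$$

*For every realization, there is an admissible $g$ such that*

$$Pl(W)=g\otimes_p ev(D),\qquad EU(W,f_j)=g\otimes_{pu}score(L_j)\quad\text{for all }j.$$

*For some realization, one can take $g=1_p$. Hence the preference of Definition 6 is the total preorder given by the scores.*

Cancelling a common factor can in general create negative coefficients, as in $(x^3+y^3)/(x+y)=x^2-xy+y^2$. Such a polynomial cannot be evaluated in a semiring. The state representation excludes this behavior because its polynomials are multilinear.

**Example.** Denote the indeterminates of the four tables, in the order given, by $(a,b)$, $(e,e')$, $(k,k')$, and $(w,w')$. After the alarm rings, $Z(W_h)$ is $wD$ or $w'D$ according to the weather, where

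$$D=ae(k+k')+bk(e+e').$$

The weather cancels. The scores are $0.3$ for replacing and $0.5\otimes_{pu}0.6=0.5$ for inspecting, so the operator inspects in either weather.

### 3.3 Symbolic Answer to a Query

A *policy pair* $(\sigma,\tau)$ selects a feasible move at each feasible decision history, $\sigma$ at the max histories and $\tau$ at the min histories. It determines a lottery $L_h$ at each node:

- at a leaf $A$, the sure lottery on $U(A)$;
- at a chance history, $L_h=\sum_sPr(s\mid h)\,L_{h.s}$;
- at a decision history, $L_h=L_{h.s}$ for the selected move $s$.

Let $Qo^{\sigma,\tau}$ denote the recursion of Definition 5 with each max and min over decision variables replaced by the selected move.

**Proposition 2.** *For every policy pair and feasible history $h$, there is an act $f_h$ on $W_h$ such that $L_h=L(W_h,f_h)$ and $EU(W_h,f_h)=Qo^{\sigma,\tau}(h)$.*

Thus the lotteries of the feasible moves at a decision history form a menu. At a root, each $Z(\Omega)L_h(u)$ belongs to $\mathbb N[t]$, and the evaluations of these polynomials form a plausibility distribution over utilities. We call its expected utility $val_h(\sigma,\tau)$.

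**Definition 7.** A policy pair is *backward optimal* if it selects a best lottery of the menu at every max history and a worst one at every min history. The *symbolic answer Sym-Ans*$(Q)$ is $val_h$ of such a pair at a feasible root $h$, and $\Diamond$ at other roots.

### 3.4 Equivalence Theorem

**Theorem 2.** *For every PFU structure and every query $Q$, backward optimal pairs exist, all of them give the same symbolic answer, and*

$$\textit{Sym-Ans}(Q)=\textit{Op-Ans}(Q).$$

*Moreover, let $h$ be a feasible root and let $(\sigma^*,\tau^*)$ be backward optimal.*

(a) *Every policy pair has the same value under both definitions: $val_h(\sigma,\tau)=Qo^{\sigma,\tau}(h)$.*

(b) *Every move selected by $(\sigma^*,\tau^*)$ is operationally optimal.*

(c) *For all $\sigma$ and $\tau$, $\ val_h(\sigma,\tau^*)\preceq_u\textit{Op-Ans}(Q)(h)\preceq_u val_h(\sigma^*,\tau)$.*

Parts (a) and (c) use the usual inductions for finite games (compare Lemma 3 of PVS). The new point is that optimal moves can always be selected from the menu alone. For instance, suppose that two subtrees have the same moves, the same utilities, and the same conditional probabilities for all positive probability tables. Their labels are then equal rational functions, so the same moves can be used in both, whatever the PFU structure.

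By (a), the policies which are optimal at the root are the same for both definitions. Agreement of the optimal moves at every node is a stronger property.

**Proposition 3.** *The following are equivalent:*

1. *for every query, backward optimal pair, and feasible decision history $h$ with $Pl(W_h)\neq0_p$, the operationally optimal moves at $h$ are exactly the moves allowed by Definition 7;*
2. *the map $u\mapsto p\otimes_{pu}u$ is injective for every admissible $p\ne0_p$.*

The same distinction applies to the clause on optimal policies in Theorem 2 of PVS, which must be read at the root. With optimistic min-based possibilistic utility, after an observation of degree $0.2$, their tree prefers a sure $0.9$ to a sure $0.5$, whereas both have operational value $0.2$. This is the known drowning effect (Fargier & Sabbadin, 2005).

### 3.5 Summary

In every PFU structure, the operational answer is obtained by rolling back a tree of conditional lotteries with a local choice rule. This answers the question of PVS.

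## 4. From Symbolic Labels to Plausibility Degrees

### 4.1 Specialization Theorem

We now ask when the labels can be given values in $E_p$ without losing any of the relations among them.

**Definition 8.** A plausibility structure is *normalizable* if, for all admissible $a,b$, there is a distribution $(p,q)$ such that $a=(a\oplus_pb)\otimes_pp$ and $b=(a\oplus_pb)\otimes_pq$.

This is condition $E_2$ of Weng (2006), restricted to admissible degrees. For a finite list $t$ of indeterminates, let $B(t)$ be the subsemiring of $\mathbb Q(t)$ generated by $\mathbb N[t]$ and all fractions $f/(f+g)$, where $f,g\in\mathbb N[t]$ and $f+g\neq0$. It contains every symbolic conditional probability.

**Theorem 3.** *For a plausibility structure, the following are equivalent:*

(i) *it is normalizable;*

(ii) *some $p_0$ satisfies $p_0\oplus_pp_0=1_p$, and every distribution over two variables factors as $\mathcal P_{x,y}=\mathcal P_x\otimes_p\mathcal P_{y|x}$, where $\mathcal P_{y|x}$ is a distribution for each value of $x$;*

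(iii) *for all admissible $a_1,\dots,a_n$, there is a semiring homomorphism $\theta:B(t_1,\dots,t_n)\to E_p$ with $\theta(t_i)=a_i$.*

*Every conditionable structure satisfies these conditions.*

Condition (ii) is the least that the construction of PVS needs, since it puts a uniform distribution on decisions and then conditions. The equivalence of (i) and (ii) is elementary, and is a variant of the result of Vaccarino (2026). The contribution is (iii): if pairs can be normalized one at a time, then all normalizations can be chosen compatibly.

**Corollary 1.** *Consider a network over a normalizable structure. Extend $ev$ to a homomorphism $\theta$ as in Theorem 3. For every nonempty event $W$, even one with $Pl(W)=0_p$, put*

$$Pl(W'\mid W)=\theta\big(Z(W'\cap W)/Z(W)\big).$$

1. *$Pl(W\mid\Omega)=Pl(W)$. Every equation between sums of products of conditional probabilities which holds for all positive probability tables also holds for $Pl(\cdot\mid\cdot)$.*
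2. *For any query on the network, label the chance arcs by $Pl(W_{h.s}\mid W_h)$. Roll back utility degrees, using expected utility at chance histories and max or min at decision histories. The result is Op-Ans$(Q)$, and the selected moves form a backward optimal pair.*

In particular, one system of beliefs serves all queries on the network. It satisfies the chain rule, returns the tables of the network, and is unaffected by d-separated observations. It is an algebraic counterpart of the consistent beliefs of Kreps and Wilson (1982). Coherent conditioning has been studied for continuous t-norms (see Coletti & Petturiti, 2013). Here the semiring need not be idempotent or totally ordered, and the identities preserved include those due to independence.

### 4.2 Back to Existing Structures

- *Min-based possibilities* are conditionable, but the conditioning used by PVS does not have property 1. Let $x$ and $y$ have no parents, with tables $(0.2,1)$ and $(1,0.5)$. Their conditioning on the first value of $x$ changes the distribution of $y$ to $(1,1)$. Corollary 1 keeps it at $(1,0.5)$.
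- *Łukasiewicz possibilities* are normalizable: for $a\ge b$, take $(p,q)=(1,1-a+b)$. They are not conditionable, since $p\otimes_p0.5=0$ has several solutions.
- *Products* of normalizable structures are normalizable. This covers families of probability distributions and probability-possibility pairs, which also have zero divisors.
- *The nilpotent minimum* is not normalizable, as the example shows. Theorem 2 still applies to it.

## 5. Reductions to Conditionable Structures

One could try to obtain a tree semantics by translating queries into a better structure and applying the theorem of PVS there. We now determine exactly when this is possible.

**Definition 9.** Let $u_0\in E_u$. A *reduction at $u_0$* to a second PFU structure consists of a map $\delta\mapsto\hat\delta$ on distributions which preserves their length, a map $u\mapsto\hat u$ on utilities, and an upward closed set $H$ of target utilities. For every query $Q$ without free variables, these must satisfy

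$$\textit{Op-Ans}(Q)\succeq_uu_0\iff\textit{Op-Ans}(\hat Q)\in H.$$

Here $\hat Q$ is obtained by translating each table $\varphi_r$, listed in a fixed order, and each global utility $U(A)$.

The maps need not preserve any operator, and the target may depend on $u_0$. Embeddings give reductions. So do refinements, in which the given structure is a monotonic homomorphic image of a substructure of the target and all distributions lift.

A *prospect* $\pi$ consists of distributions $\delta_1,\dots,\delta_n$, with repetitions allowed, and a map $f$ from tuples of their outcomes to $E_u$. Let $EU(\pi)$ be its expected utility when the draws are independent. Give each distribution $\delta$ its own indeterminates $t_{\delta,a}$, and put $\gamma_\delta(a)=t_{\delta,a}/\sum_bt_{\delta,b}$. Let $K$ be the semifield of quotients of polynomials in these indeterminates with coefficients in $\mathbb N$. The *generic lottery* of $\pi$ is

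$$\Lambda(\pi)(u)=\sum_{f(a_1,\dots,a_n)=u}\ \prod_i\gamma_{\delta_i}(a_i).$$

A *mixture* of prospects is a finite sum $\sum_i\lambda_i\Lambda(\pi_i)$, with $\lambda_i\in K$ and $\sum_i\lambda_i=1$.

**Theorem 4.** *For a PFU structure and $u_0\in E_u$, the following are equivalent:*

(i) *there is a reduction at $u_0$ to a conditionable structure;*

(ii) *there is a reduction at $u_0$ to a normalizable structure;*

(iii) *no mixture of prospects with $EU\succeq_uu_0$ equals a mixture of prospects with $EU\prec_uu_0$.*

Condition (iii) plays the role of the cancellation conditions of Scott (1964). It does not follow from the PFU axioms.

**Proposition 4.** *There are a finite PFU structure, with $E_p=E_u$ totally ordered, and a threshold $u_0$ at which no reduction to a normalizable structure exists.*

The structure is a perturbation of truncated $\kappa$-rankings. It is inspired by Repnitskiĭ's result that some inequalities of abelian lattice-ordered groups fail in commutative distributive lattice-ordered monoids (see Colacito, Galatos, Metcalfe, & Santschi, 2022). It shows that Theorem 2 covers structures to which the theorem of PVS cannot be carried by any reduction.

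## 6. Gains and Costs

**A semantics for the existing algorithms.** The algorithms of PVS compute *Op-Ans*. Their output now has a decision-tree meaning in every structure on which they run, with no further axiom to check.

**Size and uniqueness.** Symbolic lotteries can be very large, and we propose them as a semantics rather than as an algorithm. The homomorphism of Theorem 3 is generally not unique, just as beliefs after a null event are not unique in probability theory.

**Dependence on the menu.** Enlarging a menu can turn a strict preference into a tie. It never reverses a preference, since a realization of the larger menu restricts to one of the smaller.

## 7. Conclusion

The equivalence between decision trees and variable elimination holds without conditionability. Normalizability is exactly what is needed to carry Bayesian calculus into the plausibility structure itself, and Theorem 4 gives the exact condition for reducing threshold queries to a structure with conditioning. We have kept the standing assumptions of PVS on queries: finite domains, no forgetting, and totally ordered utilities. Combining symbolic trees with the partially ordered utilities of Wilson and Marinescu (2020) is a natural next step.

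## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $h$, $h.s$ | History, and its extension by the move $s$ |
| $\Omega$, $W_h$ | Set of states, and event of a history |
| $Z(W)$, $Pl(W)$ | Polynomial and plausibility of an event |
| $ev$, $\theta$ | Evaluation on $\mathbb N[t]$, and an extension to $B(t)$ |
| $L(W,f)$, $EU(W,f)$ | Symbolic lottery and prior contribution of an act |
| $K$, $\Lambda(\pi)$ | Subtraction-free rational functions, and generic lottery |

## Appendix B. Proofs

We write $\oplus_p$ and $\oplus_u$ as sums, and $\otimes_p$ and $\otimes_{pu}$ as products.

### Proof of Proposition 1

(1) The value of an environment component $c$ in $A(\omega,d)$ depends only on $\omega$ and on the decision variables in ancestors of $c$. If $h$ assigns a variable of $c$, then by causality it assigns all these decision variables. Hence $W_h$ does not depend on $d$.

A root assigns no environment variable, so its event is $\Omega$. The assertions on moves follow by using the same $d$ for $h$ and $h.s$.

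For complete $A$, the event $W_A$ prescribes the value of one row of each environment component, namely the row given by the values of its parents in $A$. It leaves the other rows free. It is therefore nonempty, and $Pl(W_A)=P(A)$ because each free row sums to $1_p$. Every $W_h$ contains some $W_A$.

(2) The first assertion follows from the definition of feasibility. Let $h$ be a chance history with a feasible complete extension $A$, and let $s$ be any move. Let $\Gamma$ consist of the components containing a decision variable assigned by $h$, together with their ancestors. By causality, $h$ assigns all environment variables in $\Gamma$.

Build $A'$ in topological order. On $\Gamma$, copy $A$. On the other environment components, take any values compatible with $h.s$. On the other decision components, of which $h.s$ assigns no variable, take values satisfying their feasibility functions. As $\Gamma$ is closed under parents, its feasibility functions have the same values on $A'$ as on $A$. Thus $A'$ is a feasible extension of $h.s$. □

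### Proof of Theorem 1

Take any realization, and put $N_{j,u}=D\,L_j(u)$. Since $Z(W)$ is a common denominator and $\mathbb Q[t]$ has unique factorization, there is a polynomial $M$ with

$$Z(W)=MD,\qquad Z(f_j^{-1}(u))=MN_{j,u}.\tag{1}$$

For each row, $Z(W)$ is homogeneous of degree one in the indeterminates of that row. Factors of a nonzero homogeneous polynomial are homogeneous. Hence there is a set $J$ of rows such that $M$ has degree one in the rows of $J$ and degree zero in the others, while the reverse holds for $D$. By (1), every nonzero $N_{j,u}$ has the same degrees as $D$.

In particular, $M$ shares no indeterminate with $D$ or with any $N_{j,u}$. The product of any nonzero coefficient of $M$ and any nonzero coefficient of $D$ is therefore a coefficient of $Z(W)$, and so equals $1$. It follows that all nonzero coefficients of $D$ are equal, and we scale them to $1$. All nonzero coefficients of $M$ are then $1$. By the second equation of (1), so are those of $N_{j,u}$.

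Both equations of (1) now hold in $\mathbb N[t]$. Applying $ev$ gives the two stated formulas with $g=ev(M)$. Let $T=\prod_{r\in J}\sum_at_{r,a}$. Then $T-M\in\mathbb N[t]$ and $ev(T)=1_p$, so $g$ is admissible.

The polynomials $TD$ and $TN_{j,u}$ have coefficients in $\{0,1\}$, and each of their monomials has exactly one indeterminate from each row. They are thus $Z(W^*)$ and $Z(W^*_{j,u})$ for some events. Since $\sum_uN_{j,u}=D$, the events $W^*_{j,u}$ partition $W^*$ for each $j$. They define a realization for which $M=T$, and hence $g=1_p$.

An inequality between scores implies the same inequality in every realization, by monotonicity. The realization on $W^*$ gives the converse. □

### Proof of Proposition 2

We use induction from the leaves. At a feasible leaf $A$, take the constant act $U(A)$ and use $Pl(W_A)=P(A)$. At a decision history, take the act of the selected child, whose event is also $W_h$.

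At a chance history, all children are feasible and their events partition $W_h$. Let $f_h$ agree with $f_{h.s}$ on $W_{h.s}$. Then

$$L_h(u)=\sum_s\frac{Z(W_{h.s})}{Z(W_h)}\,\frac{Z(f_{h.s}^{-1}(u))}{Z(W_{h.s})}=\frac{Z(f_h^{-1}(u))}{Z(W_h)},$$

and $EU(W_h,f_h)=\sum_sEU(W_{h.s},f_{h.s})=Qo^{\sigma,\tau}(h)$. □

### Proof of Theorem 2

The menu at a history depends only on the moves selected below it. By Theorem 1, it has a best and a worst element. A backward optimal pair can therefore be built from the leaves upward.

At a feasible root, $val_h(\sigma,\tau)=EU(\Omega,f_h)$, so (a) follows from Proposition 2.

By Definition 5, $Qo(h)=\Diamond$ exactly when $h$ is unfeasible. This settles the unfeasible roots and shows that max and min range in effect over feasible moves.

We prove by induction that $Qo^{\sigma^*,\tau^*}(h)=Qo(h)$ at every feasible history. Leaves are immediate, and chance histories follow from Proposition 1(2). At a decision history, the induction hypothesis, Proposition 2, and Theorem 1 give a single $g$ such that

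$$Qo(h.s)=EU(W_h,f_{h.s})=g\cdot score(L_{h.s})\tag{2}$$

for all feasible $s$. Multiplication by $g$ is monotonic. Hence a move of greatest score maximizes $Qo(h.s)$, and a move of least score minimizes it. This completes the induction and proves (b). Together with (a), it proves the equality of the two answers.

For (c), we show by induction that $Qo^{\sigma,\tau^*}(h)\preceq_uQo(h)$. At a chance history, use the monotonicity of the sum. At a max history, every feasible move has $Qo(h.s)\preceq_uQo(h)$. At a min history, the move of $\tau^*$ has $Qo(h.s)=Qo(h)$ by (b). The other inequality is symmetric. □

### Proof of Proposition 3

Assume condition 2. If $Pl(W_h)\ne0_p$, then the admissible degree $g$ in Equation (2) is nonzero, since it divides $Pl(W_h)$. Multiplication by $g$ is then strictly increasing, so scores and operational values rank the moves identically.

Conversely, suppose that $p+q=1_p$, $p\ne0_p$, $u\prec_uv$, and $pu=pv$. Consider the query in which a variable with table $(p,q)$ is observed, after which a maximizer chooses between the sure utilities $u$ and $v$. After the first outcome, both moves are operationally optimal. The menu has $D=1$ and scores $u$ and $v$, so Definition 7 allows only the second move. □

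### Proof of Theorem 3

Propositions 5 and 3 of PVS state that a conditionable structure has uniform distributions, and has conditional distributions given every value with a nonzero marginal. If a marginal is $0_p$, all its summands are $0_p$ by monotonicity, and any conditional distribution will do. Hence conditionable structures satisfy (ii).

**(iii) implies (ii).** Assign the entries of the joint distribution to indeterminates $t_{x,y}$. Take $p_0=\theta(1/2)$ and $\mathcal P_{y|x}=\theta\big(t_{x,y}/\sum_{y'}t_{x,y'}\big)$.

**(ii) implies (i).** Let $a+a'=b+b'=1_p$. Consider the joint distribution with entries $(p_0a,p_0b)$ for the first value of $x$ and $(p_0a',p_0b')$ for the second. Its factorization gives a distribution $(p,q)$ with $p_0a=p_0(a+b)p$ and $p_0b=p_0(a+b)q$. Adding each equation to itself removes $p_0$.

**(i) implies (iii).** We adapt the principalization of monomial ideals by blow-ups of codimension two (Goward, 2005). Normalizing one pair of degrees will play the role of one blow-up.

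*Step 1: a subsemiring in which all pairs can be normalized.* Let $R$ be the set of finite sums of admissible degrees. It is a subsemiring, since products of admissible degrees are admissible. Normalizing $(1_p,1_p)$ gives $p_0$ with $p_0+p_0=1_p$.

Given $a,b\in R$, write each as a sum of $2^k$ admissible degrees, padding with zeros. Then $p_0^ka$ and $p_0^kb$ are admissible. Normalizing them and multiplying by $2^k$ gives $p,q\in R$ with

$$p+q=1_p,\qquad a=(a+b)p,\qquad b=(a+b)q.\tag{3}$$

From now on we work in $R$. Call $a,b$ *comaximal* if $\alpha a+\beta b=1_p$ for some $\alpha,\beta\in R$. We need three facts.

- (C1) Divisors of comaximal elements are comaximal. This is immediate.
- (C2) If $a$ and $a'$ are both comaximal with $b$, then so is $aa'$. To see this, multiply the two relations.
- (C3) If $a,b$ are comaximal, then $a+b$ is invertible. Indeed, (3) gives $(a+b)(\alpha p+\beta q)=1_p$.

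*Step 2: splits.* Let $X$ be a finite set of indeterminates and let $e:\mathbb N[X]\to R$ be a homomorphism. To *split* two distinct $x,y\in X$, add a new indeterminate $z$ and apply the substitution $\iota$ given by $x\mapsto zx$ and $y\mapsto zy$. Take $(p,q)$ as in (3) for the pair $(e(x),e(y))$, and define

$$e'(z)=e(x)+e(y),\qquad e'(x)=p,\qquad e'(y)=q,$$

leaving the other values unchanged. Then $e'\circ\iota=e$. The map $\iota$ sends monomials to monomials. It is injective, even on $\mathbb Z[X]$, since setting $z=1$ undoes it. After a sequence of splits, we identify polynomials with their images and write $e$ for the current evaluation.

**Lemma 1.** *After finitely many splits, two given monomials $m,m'$ can be written as $m_0n$ and $m_0n'$, where $m_0,n,n'$ are monomials and $e(n),e(n')$ are comaximal.*

*Proof.* Let $d(x)$ be the exponent of $x$ in $m$ minus its exponent in $m'$. Call a pair $\{x,y\}$ *bad* if $d(x)d(y)<0$ and $e(x),e(y)$ are not comaximal. Its *weight* is $|d(x)|+|d(y)|$.

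Split a bad pair of greatest weight $w$, named so that $|d(x)|\ge|d(y)|$. This leaves $d$ unchanged on $X$ and gives $d(z)=d(x)+d(y)$. The pair $\{x,y\}$ is no longer bad, since $p+q=1_p$. By (C1), no pair within $X$ becomes bad, because each new value divides the old one.

Suppose that $\{z,v\}$ is bad. Then $d(z)$ has the sign of $d(x)$, we have $|d(z)|=|d(x)|-|d(y)|$, and $d(v)$ has the opposite sign. If $v\ne y$, the value of $v$ is unchanged. As $e'(z)$ divides $e(x)$, fact (C1) then shows that $\{x,v\}$ was bad before the split. By maximality of $w$, we get $|d(v)|\le|d(y)|$, which also holds if $v=y$. The weight of $\{z,v\}$ is therefore at most $|d(x)|<w$.

Each split thus removes a bad pair of greatest weight and creates only bad pairs of smaller weight. The process terminates with no bad pair. Let $m_0$ then be the greatest common monomial divisor. Every indeterminate of $n$ has a value comaximal with that of every indeterminate of $n'$, and (C2) concludes. □

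**Lemma 2.** *After finitely many splits, a given nonzero $f\in\mathbb N[X]$ can be written as $mk$, where $m$ is a monomial, $k$ has coefficients in $\mathbb N$, and $e(k)$ is invertible. Further splits preserve this form.*

*Proof.* Preservation follows from $e'\circ\iota=e$. For existence, use induction on the number of monomials of $f$, counted with multiplicity. For a single monomial, take $k=1$.

Otherwise, write $f=f_1+m'$ with $m'$ a monomial, and split until $f_1=mk$. By Lemma 1, further splits give $f=m_0(nk+n')$, with $e(n)$ and $e(n')$ comaximal. Since $e(k)$ is invertible, $e(nk)$ and $e(n')$ are also comaximal. Their sum is invertible by (C3). □

*Step 3: the homomorphism.* Start from $\mathbb N[t]$ with $e(t_i)=a_i$. Enumerate its countably many nonzero polynomials, and apply Lemma 2 to each in turn. This gives an increasing chain of polynomial semirings, with union $\mathcal A$, and a homomorphism $e:\mathcal A\to R$. The corresponding union of polynomial rings over $\mathbb Z$ is an integral domain. Its field of fractions contains both $\mathcal A$ and $\mathbb Q(t)$.

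In this field, the fractions $f/k$ with $f,k\in\mathcal A$ and $e(k)$ invertible form a subsemiring $\mathcal A'$. Define $\theta(f/k)=e(f)e(k)^{-1}$. This is well defined, since $f/k=f'/k'$ implies $fk'=f'k$ in $\mathcal A$. It preserves sums and products by the usual formulas for fractions.

Let $f,g\in\mathbb N[t]$ with $f+g\ne0$. At some stage, $f+g=mk$ as in Lemma 2. Since coefficients are nonnegative, every monomial of $f$ occurs in $f+g$ and is divisible by $m$. Hence $f=mf_0$ with $f_0\in\mathcal A$, and $f/(f+g)=f_0/k\in\mathcal A'$. Thus $B(t)\subseteq\mathcal A'$, and the restriction of $\theta$ is the required homomorphism. □

### Proof of Corollary 1

(1) The first assertion follows from $\theta(Z(\Omega))=1_p$. The two sides of an equation of the stated kind define elements of $B(t)$ which are homogeneous of degree zero in each row. If they agree on all positive probability tables, they agree at all positive real points, and hence are equal as rational functions. It remains to apply $\theta$.

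(2) Let $Qs(h)$ be the degree computed at $h$, and let $L_h$ be the lottery determined by the selected moves. Since $\theta$ is a homomorphism, induction from the leaves gives $Qs(h)=\sum_u\theta(L_h(u))\,u$. At a decision history whose menu has denominator $D$, it follows that $score(L_{h.s})=ev(D)\,Qs(h.s)$. The selected pair is therefore backward optimal. At a feasible root, its value is $\theta(Z(\Omega))\,Qs(h)=Qs(h)$, and Theorem 2 concludes. □

### Proof of Theorem 4

By Theorem 3, (i) implies (ii).

**(ii) implies (iii).** Suppose that $\sum_i\lambda_i\Lambda(\pi_i)=\sum_j\mu_j\Lambda(\rho_j)$, with $EU(\pi_i)\succeq_uu_0\succ_uEU(\rho_j)$ for all $i,j$. Only finitely many indeterminates $t$ are involved. Over a common denominator, $\lambda_i=f_i/\sum_lf_l$ with $f_l\in\mathbb N[t]$, so $\lambda_i\in B(t)$. The same holds for $\mu_j$.

Theorem 3 gives a homomorphism $\theta$ into the target semiring with $\theta(t_{\delta,a})=\hat\delta(a)$, and hence $\theta(\gamma_\delta(a))=\hat\delta(a)$. A prospect $\pi$ is a query without decision variables, and the answer to its translation is $y(\pi)=\sum_u\theta(\Lambda(\pi)(u))\,\hat u$. Therefore

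$$\min_iy(\pi_i)\ \preceq\ \sum_i\theta(\lambda_i)\,y(\pi_i)\ =\ \sum_j\theta(\mu_j)\,y(\rho_j)\ \preceq\ \max_jy(\rho_j).$$

The first term is in $H$ and the last is not. This is impossible, as $H$ is upward closed.

**(iii) implies (i).** Order $K$ by setting $p\preceq q$ iff $q=p+r$ for some $r\in K$. Addition in $K$ is cancellative, nonzero elements are invertible, and a sum is zero only if its terms are. It follows that $K$ is a conditionable plausibility structure.

Let $C$ be the $K$-semimodule of finitely supported functions from $E_u$ to $K$. Call a subset *convex* if it is closed under linear combinations whose coefficients sum to $1$. The two sets of mixtures in (iii) are convex and disjoint. By Zorn's lemma, they extend to a maximal pair $(C^+,C^-)$ of disjoint convex sets, where $C^+$ contains the mixtures of prospects which reach $u_0$. In particular, $C^+$ contains the sure lottery on $u_0$.

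We first show that $C^+\cup C^-=C$, following the separation argument of Kakutani (1937). If $C^-$ is empty, maximality gives $C^+=C$. Otherwise, suppose that $z$ lies in neither set. By maximality, the convex hull of $z$ and either set meets the other set. Thus

$$y'=\alpha z+\alpha'x,\qquad x'=\beta z+\beta'y,$$

with $x,x'\in C^+$, $y,y'\in C^-$, $\alpha+\alpha'=\beta+\beta'=1$, and $\alpha,\beta\neq0$. Then

$$\beta y'+\alpha\beta'y=\alpha x'+\alpha'\beta x.$$

On each side, the coefficients sum to $\alpha\beta+\alpha'\beta+\alpha\beta'\ne0$. Dividing by this sum gives a point of $C^+\cap C^-$, a contradiction.

Next, define $x\sqsubseteq y$ iff, for all $c\in C$ and $r\in K$, $c+rx\in C^+$ implies $c+ry\in C^+$. This preorder is compatible with addition and with scalar multiplication. We show that it is total, by an argument modeled on that of Merlier (1971) for lattice-ordered semigroups. If $x$ and $y$ were incomparable, we would have

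$$c+rx,\ c'+r'y\in C^+,\qquad c+ry,\ c'+r'x\in C^-,$$

with $r,r'\ne0$. But

$$r'(c+rx)+r(c'+r'y)=r'(c+ry)+r(c'+r'x),$$

and division by $r+r'$ again gives a point of $C^+\cap C^-$.

The quotient of $C$ by the associated equivalence is therefore a totally ordered $K$-semimodule with monotonic operators. With $\otimes_u=\oplus_u$, it gives a conditionable PFU structure. Let $\hat\delta=\gamma_\delta$, let $\hat u$ be the class of the sure lottery on $u$, and let $H$ be the image of $C^+$. Taking $c=0$ and $r=1$ shows that $C^+$ is a union of classes and that $H$ is upward closed.

The queries $Q$ and $\hat Q$ have the same states and the same policy pairs. Each pair determines a prospect $\pi$, whose distributions are the tables of the rows and whose map is the root act built in Proposition 2. The value of the pair is $EU(\pi)$ in $Q$, and the class of $\Lambda(\pi)$ in $\hat Q$. The first reaches $u_0$ iff the second lies in $H$. By Theorem 2(c), each operational answer is the maximum over $\sigma$ of the minimum over $\tau$ of these finitely many values. Hence the same equivalence holds for the answers. □

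### Proof of Proposition 4

Give nine commuting symbols the weights

$$(w_{ij})=\begin{pmatrix}12&17&16\\19&15&11\\14&13&18\end{pmatrix}.$$

Every row and every column of this matrix sums to $45$. For a monomial $m$, let $w(m)$ be its total weight. Put $\kappa(m)=w(m)+\frac12$ if $m$ is a product of two or three distinct symbols of one column, in which case we call $m$ *penalized*. Otherwise put $\kappa(m)=w(m)$. We claim that

$$\kappa(m)\le\kappa(m')\ \Longrightarrow\ \kappa(mn)\le\kappa(m'n).\tag{4}$$

Since weights are integers, this is clear unless $w(m)=w(m')$, $n\ne1$, and $mn$ is penalized. In that case, $m$ is a proper divisor of a column.

- If $m$ has degree at most one, no other monomial has its weight, so $m'=m$.
- If $m$ has degree two, it is penalized, and so is $m'$. The nine penalized pairs have the distinct weights $45-w_{ij}$, and full columns have weight $45$. Again $m'=m$.

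This proves (4). Hence $\kappa(m)\circ\kappa(n)=\kappa(mn)$ defines a monotonic commutative monoid on the values of $\kappa$. The values at least $46$ form an upward closed ideal, which we collapse to a single element $\infty$.

Let $E_p=E_u$ be the resulting finite set, with smaller numbers more plausible and more desirable. Let $\oplus_p$ and $\oplus_u$ be the numerical minimum, and let all combination operators be $\circ$. This is a PFU structure, with $1_p=0$ and $0_p=\infty$.

Consider the nine distributions $\delta_{ij}=(w_{ij},0)$. For each row or column of the matrix, form the prospect which draws its three distributions, pays $0$ if all three give their first outcome, and pays $\infty$ otherwise. The three row prospects have expected utility $45$. The three column prospects have the strictly worse expected utility $45.5$. Take $u_0=45$.

Their generic lotteries give the payoff $0$ the weights $r_i=\prod_j\gamma_{\delta_{ij}}(1)$ and $c_j=\prod_i\gamma_{\delta_{ij}}(1)$. Since $r_1r_2r_3=c_1c_2c_3$, we have

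$$(r_2r_3)r_1+(c_1r_3)r_2+(c_1c_2)r_3=(r_2r_3)c_1+(c_1r_3)c_2+(c_1c_2)c_3.$$

Normalize $(r_2r_3,\ c_1r_3,\ c_1c_2)$ in $K$. With these coefficients, the mixture of the row prospects and the mixture of the column prospects give the same weight to $0$, and hence also to $\infty$. Condition (iii) of Theorem 4 therefore fails. □

## References

Balke, A., & Pearl, J. (1994). Probabilistic Evaluation of Counterfactual Queries. In *Proc. of AAAI-94*.

Brede, N., & Botta, N. (2021). On the Correctness of Monadic Backward Induction. *Journal of Functional Programming*, *31*. arXiv:2008.02143.

Colacito, A., Galatos, N., Metcalfe, G., & Santschi, S. (2022). From Distributive ℓ-Monoids to ℓ-Groups, and Back Again. *Journal of Algebra*, *601*. arXiv:2103.00146.

Coletti, G., & Petturiti, D. (2013). Bayesian-like Inference, Complete Disintegrability and Complete Conglomerability in Coherent Conditional Possibility Theory. In *Proc. of ISIPTA-13*.

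Darwiche, A. (2003). A Differential Approach to Inference in Bayesian Networks. *Journal of the ACM*, *50*(3).

Fargier, H., & Sabbadin, R. (2005). Qualitative Decision under Uncertainty: Back to Expected Utility. *Artificial Intelligence*, *164*.

Goward, R. (2005). A Simple Algorithm for Principalization of Monomial Ideals. *Transactions of the American Mathematical Society*, *357*(12).

Hannula, M. (2023). Conditional Independence on Semiring Relations. arXiv:2310.01910.

Huntley, N., & Troffaes, M. (2011). Subtree Perfectness, Backward Induction, and Normal-Extensive Form Equivalence for Single Agent Sequential Decision Making under Arbitrary Choice Functions. arXiv:1109.3607.

Kakutani, S. (1937). Ein Beweis des Satzes von M. Eidelheit über konvexe Mengen. *Proceedings of the Imperial Academy*, *13*.

Kreps, D., & Wilson, R. (1982). Sequential Equilibria. *Econometrica*, *50*(4).

Leonelli, M., Riccomagno, E., & Smith, J. (2016). A Symbolic Algebra for the Computation of Expected Utilities in Multiplicative Influence Diagrams. arXiv:1607.08485.

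Merlier, T. (1971). Sur les demi-groupes réticulés et les o-demi-groupes. *Semigroup Forum*, *2*.

Pralet, C., Verfaillie, G., & Schiex, T. (2007). An Algebraic Graphical Model for Decision with Uncertainties, Feasibilities, and Utilities. *Journal of Artificial Intelligence Research*, *29*, 421–489.

Savage, L. (1954). *The Foundations of Statistics*. Wiley.

Scott, D. (1964). Measurement Structures and Linear Inequalities. *Journal of Mathematical Psychology*, *1*(2).

Vaccarino, F. (2026). Statistical Models over Monads and Semirings. arXiv:2612.13292.

Weng, P. (2006). Axiomatic Foundations for a Class of Generalized Expected Utility: Algebraic Expected Utility. In *Proc. of UAI-06*. arXiv:1206.6867.

Wilson, N., & Marinescu, R. (2020). An Axiomatic Framework for Influence Diagram Computation with Partially Ordered Preferences. *International Journal of Approximate Reasoning*, *125*, 73–117.
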